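\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{When does shuffling worsen the CRPS distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The skill of a probabilistic forecast can be displayed by comparing the distribution of its Continuous Ranked Probability Score (CRPS) with the one obtained after shuffling the observations. This diagnostic was proposed for calibrated forecasts of extreme events. It relies on the idea that shuffling makes scores worse, which propriety guarantees only for the mean.

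We prove that, for every calibrated forecast other than climatology, shuffling increases the finite moments of the CRPS of order $1\le r\le 2$. No other positive order has this property. Shuffling can lower an expected shortfall of the score, by a factor of at most $2$, and it can lower an exceedance probability $u$, to no less than $u^2/2$. Both bounds are optimal. Finally, all extreme quantiles of the score may exceed the shuffled ones by a fixed factor. For a regularly varying climatology, this is possible exactly when the two tails are comparable and the tail index is below $1/2$. For a Gaussian climatology, the supremum of this factor is $\sqrt2$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The users of a forecasting system are often more exposed to its largest errors than to its typical ones. Verification is nevertheless mostly based on average scores. For a forecast given by a cumulative distribution function (cdf) $F$ with finite mean, and an observation $y$, the standard choice is the Continuous Ranked Probability Score \citep[CRPS;][]{hersbach,gr07}
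\begin{equation}\label{eq:crps}
s_F(y)=\int_{-\infty}^y F(x)^2\,dx+\int_y^\infty \Fb(x)^2\,dx=\E_F|X-y|-\tfrac12\E_F|X-X'|,
\end{equation}
where $\Fb=1-F$ and $X,X'$ are independent draws from $F$.

The mean of this proper score is well understood. For calibrated forecasts it decreases when the information set grows \citep{holzmann}, and it equals an uncertainty term minus a resolution term \citep{brocker,arnold}. It says much less about extremes. Expected proper scores do not separate tail regimes \citep{brehmer}, and averaging over extreme observations alone destroys propriety \citep{lerch}. One response has been to assess the calibration of the tails directly \citep{allen}.

\citet{tfnf} took another route and looked at the whole distribution of the CRPS; score distributions are also considered by \citet{bessac} and \citet{corani}. Their first diagnostic permutes the observations at random, so that each forecast is scored against the outcome of another day. The original and shuffled scores are then compared on qq-plots and pp-plots. Under calibration, they read the departure from the diagonal as skill, and they support this reading by simulations from a Gamma--exponential model. This raises a question which, to our knowledge, has not been studied: \emph{in which respects must the shuffled scores of a calibrated forecast be worse than its actual scores?} The only answer we know of concerns the mean, and follows from propriety.

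In this work, we show that the comparison extends beyond the mean, up to the second moment and no further. The powers of the CRPS involved are improper scores, and the proof rests instead on a sum-of-squares identity specific to the CRPS. For expected shortfalls and exceedance probabilities, we find the exact extent to which the comparison can fail. We then use Extreme Value Theory (EVT) to identify climatologies for which the qq-plot can point the wrong way throughout the extreme tail.

Section~\ref{sec:mom} deals with moments and Section~\ref{sec:tail} with tails. Consequences for verification and open points are discussed in Section~\ref{sec:disc}. The theorems are proved in the appendices.

\section{Moments of the shuffled CRPS}\label{sec:mom}

\subsection{Calibration and shuffling}\label{sec:frame}

A forecast is a random cdf $F$, defined on the same probability space as the observation $Y$. It is \emph{calibrated} if the conditional law of $Y$ given $F$ is $F$; this is the auto-calibration of \citet{tsyplakov}. The cdf $G$ of $Y$ is the \emph{climatology}, and we assume throughout that $\E|Y|<\infty$. Any random cdf $F$ with $\E\,\E_F|X|<\infty$ gives a calibrated forecast once $Y$ is drawn from it, and our examples are described in this way.

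Let $(F',Y')$ be an independent copy of $(F,Y)$. The actual and shuffled scores are
\[
S=s_F(Y),\qquad S^*=s_F(Y').
\]
If the observations of $n$ independent copies of $(F,Y)$ are permuted uniformly, each resulting score has the law of $S^*$ with probability $1-1/n$, and the law of $S$ otherwise. Thus $S$ and $S^*$ are the population versions of the two samples compared by \citet[Section 3.1]{tfnf}.

\begin{definition}
A non-decreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ is \emph{shuffle-consistent} if $\E\varphi(S)\le\E\varphi(S^*)$ for every calibrated forecast.
\end{definition}

This property involves only two forecasts at a time. For fixed cdfs $F$ and $H$, put
\[
D_\varphi(F,H)=\int\{\varphi(s_H)-\varphi(s_F)\}\,d(F-H).
\]
Conditioning on $(F,F')$ and symmetrizing gives
\begin{equation}\label{eq:pair}
\E\varphi(S^*)-\E\varphi(S)=\tfrac12\,\E D_\varphi(F,F')
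\end{equation}
whenever the two expectations are finite. For a forecast that takes two values $F$ and $H$ with equal probabilities, the right-hand side is $D_\varphi(F,H)/4$.

For $\varphi(s)=s$ one has $D_\varphi(F,H)=2\int(F-H)^2$. Hence
\begin{equation}\label{eq:mean}
\E S^*-\E S=2\,\E\int\{F(x)-G(x)\}^2\,dx,
\end{equation}
which is twice the classical resolution term.

The weighted CRPS of \citet{gr11} fits in the same framework. If the weight $w\ge0$ has primitive $W$, the weighted score is the CRPS of the law of $W(X)$, evaluated at $W(y)$. This transformed forecast is calibrated for $W(Y)$. All the general inequalities below therefore hold for the weighted CRPS as soon as $\E|W(Y)|<\infty$.

\subsection{A Gaussian example}\label{sec:gauss}

One might expect $S^*$ to be stochastically larger than $S$. This already fails for Gaussian forecasts. Let $F$ be $\mathcal N(0,\sigma^2)$, where $\sigma$ equals $1$ or $1+\varepsilon$ with equal probabilities, and let $\Phi$ be the standard normal cdf. Fix $z>0$ and set $t=s_\Phi(z)$.

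For $\sigma$ near $1$, the score of $\mathcal N(0,\sigma^2)$ is at most $t$ on an interval $[-b(\sigma),b(\sigma)]$ with $b(1)=z$. At $(\sigma,y)=(1,z)$, the partial derivatives of the score are $2\Phi'(z)-\pi^{-1/2}$ in $\sigma$ and $2\Phi(z)-1$ in $y$, which determines $b'(1)$. Taking the mixed derivative of $(\sigma,\sigma')\mapsto2\Phi\{b(\sigma)/\sigma'\}-1$, we obtain
\[
\Pb(S^*>t)-\Pb(S>t)=\frac{\varepsilon^2}{2}\,(1-z^2)\,\Phi'(z)\,\frac{2\Phi'(z)-\pi^{-1/2}}{2\Phi(z)-1}+o(\varepsilon^2).
\]
The leading term is negative for $\sqrt{\log2}<z<1$. For small $\varepsilon$, shuffling thus improves the quantiles of the score at levels between about $60\%$ and $68\%$.

\subsection{The moments that shuffling always increases}

\begin{theorem}\label{th:mom}
\begin{enumerate}
\item[(i)] Let $\varphi(s)=\int_0^s g$, where $g$ is non-negative and concave on $(0,\infty)$. Then $\varphi$ is shuffle-consistent. If $g\not\equiv0$ and $\E\varphi(S)<\infty$, the equality $\E\varphi(S)=\E\varphi(S^*)$ holds only when $F=G$ almost surely.
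\item[(ii)] If $\varphi$ is shuffle-consistent and not constant on $(0,\infty)$, then $\varphi>0$ on $(0,\infty)$ and
\[
\liminf_{s\to\infty}\frac{\varphi(s)}{s}>0,\qquad \limsup_{s\to\infty}\frac{\varphi(s)}{s^2}<\infty .
\]
\end{enumerate}
In particular, for $r>0$, the inequality $\E S^r\le\E (S^*)^r$ holds for all calibrated forecasts if and only if $1\le r\le2$.
\end{theorem}

The two parts are proved in \ref{app:A} and \ref{app:B}. Part (i) covers the Huber functions
\[
\varphi_t(s)=\int_0^s\min(z,t)\,dz,\qquad t>0,
\]
whose expectations are finite for every climatology with a finite mean. Part (ii) excludes every function $(s-t)_+$ with $t>0$, so that even the increasing convex order can fail between $S$ and $S^*$.

For the second moment, the proof also gives a counterpart of (\ref{eq:mean}). Let $\mu_F=\E_FX$ and $e_F=\frac12\E_F|X-X'|$ be the location and the spread of the forecast. Then
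\begin{equation}\label{eq:var}
\E (S^*)^2\ \ge\ \E S^2+\mathrm{Var}(\mu_F)+\mathrm{Var}(e_F).
\end{equation}

Theorem~\ref{th:mom} is not explained by propriety. The score $s_F^r$ is improper for $r>1$: for a binary outcome with probability $p$, the best reported odds are $\{p/(1-p)\}^{1/(2r-1)}$. The condition $D_\varphi\ge0$ is a monotonicity condition on pairs, which is weaker than the cyclical monotonicity that underlies truthful reporting \citep{rochet}.

Nor does the result hold for all proper scores. Consider the absolute error of the predictive median. For $a,b,d>0$, let $F$ put mass $\varepsilon$ at $0$ and mass $(1-\varepsilon)/2$ at each of $-a$ and $b+d$, and let $H$ be its reflection about $d/2$. As $\varepsilon\to0$, the analogue of $D_\varphi(F,H)\ge0$ becomes $\varphi(b+d)-\varphi(b)\le\varphi(a+d)-\varphi(a)$. For that score, $\varphi$ must therefore be affine on $(0,\infty)$.

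\section{Tails of the shuffled CRPS}\label{sec:tail}

\subsection{Sharp bounds at a fixed level}

For an integrable variable $Z$ and $0<u<1$, write $Q_u(Z)=\inf\{x:\Pb(Z>x)\le u\}$ for the upper quantile. The expected shortfall is
\begin{equation}\label{eq:es}
\ES_u(Z)=\frac1u\int_0^uQ_v(Z)\,dv=\min_{t\in\R}\Big\{t+\frac1u\E(Z-t)_+\Big\},
\end{equation}
and the minimum is attained at $t=Q_u(Z)$ \citep{ru}.

\begin{theorem}\label{th:level}
For every calibrated forecast and every $t\ge0$,
\begin{align}
\E(S-2t)_+&\le\E(S^*-t)_+,\label{eq:stop}\\
\Pb(S^*>t)&\ge\tfrac12\,\Pb(S>t)^2.\label{eq:pp}
\end{align}
Both inequalities are optimal. There are no constants $K<2$ and $C<\infty$ such that $\E(S-Kt)_+\le C\,\E(S^*-t)_+$ always holds. For every $t>0$ and $u\in(0,1]$, the pair $\big(\Pb(S>t),\Pb(S^*>t)\big)$ can be arbitrarily close to $(u,u^2/2)$.
\end{theorem}

The proof is in \ref{app:C}. Inequality (\ref{eq:pp}) gives the exact envelope of the pp-plot on the unexpected side of the diagonal. Taking $t=Q_u(S^*)$ in (\ref{eq:stop}) yields
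\begin{equation}\label{eq:es2}
\ES_u(S)\le\ES_u(S^*)+Q_u(S^*)\le2\,\ES_u(S^*),
\end{equation}
and the example in \ref{app:C} shows that the factor $2$ cannot be lowered uniformly in $u$. Integrating (\ref{eq:stop}) against $t^{r-2}dt$ also gives $\E S^r\le2^{r-1}\E(S^*)^r$ for the orders $r>2$ that Theorem~\ref{th:mom} excludes.

\subsection{Tail reversal}

We now fix the climatology and examine the far end of the qq-plot.

\begin{definition}
The \emph{extremal slope} of a calibrated forecast is
\[
\lambda(F)=\limsup_{u\downarrow0}\frac{Q_u(S^*)}{Q_u(S)},
\]
with $\lambda(F)=\infty$ if $S=0$ almost surely. There is a \emph{tail reversal} if $\lambda(F)<1$. For a non-degenerate $G$, we denote by $\lambda_G$ the infimum of $\lambda(F)$ over all calibrated forecasts with climatology $G$.
\end{definition}

Under a tail reversal, shuffling improves all sufficiently extreme quantiles of the score by a fixed factor.

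\begin{theorem}\label{th:evt}
One always has $1/2\le\lambda_G\le1$. Moreover:
\begin{enumerate}
\item[(a)] $\lambda_G=1$ if $Y$ is bounded on at least one side, or if $\E|Y|^r=\infty$ for all $r>2$.
\item[(b)] Let $\Pb(|Y|>x)$ be regularly varying with index $-1/\gamma$, where $0<\gamma<1$, and let $\Pb(Y>x)/\Pb(|Y|>x)\to\theta\in[0,1]$. Then $\lambda_G<1$ if and only if $\gamma<1/2$ and $0<\theta<1$.
\item[(c)] If $-\log\Pb(Y>x)\sim-\log\Pb(Y<-x)\sim cx^\beta$ as $x\to\infty$, with $c,\beta>0$, then
\[
\lambda_G=2^{-1/\max(\beta,1)} .
\]
\end{enumerate}
\end{theorem}

The proof is in \ref{app:D}, and Table~\ref{tab} lists some examples. The reversals are produced by forecasts that announce an extreme of one sign while leaving a small probability to an extreme of the other sign. When the unlikely outcome occurs, the error spans both tails. After shuffling, such an error requires two independent rare events to coincide.

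\begin{table}[ht]
\caption{Infimum of the extremal slope over calibrated forecasts.}\label{tab}
\begin{center}
\begin{tabular}{lc}
\hline\hline
Climatology & $\lambda_G$\\
\hline
Non-negative, e.g.\ generalized Pareto & $1$\\
Student, $1<\nu\le2$ degrees of freedom & $1$\\
Student, $\nu>2$ degrees of freedom & in $[1/2,1)$\\
Laplace or logistic & $1/2$\\
Gaussian & $1/\sqrt2$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Discussion}\label{sec:disc}

\citet{tfnf} called for a theory of scoring rules that goes beyond averages. For their shuffling diagnostic, Theorem~\ref{th:mom} provides summaries that emphasize large errors and always move in the expected direction. Among power means, the root mean square of the CRPS is the most tail-sensitive one with this guarantee. If shuffling lowers it at the population level, the forecast is not calibrated. A qq-plot that crosses the diagonal, in contrast, is compatible with a calibrated and informative forecast.

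Theorem~\ref{th:evt} shows that the nature of the variable matters. Tail reversal is impossible for non-negative quantities such as precipitation or wind speed, and so it could not appear in the Gamma--exponential benchmark. It is possible for variables with two comparable tails, as in usual models for temperature anomalies or asset returns. For these, the CRPS with weight $\one\{x\ge x_0\}$ removes the phenomenon, because $W(Y)$ is then bounded below.

Some points remain open. Theorem~\ref{th:mom} settles the case of powers and the possible range of growth, but it does not describe every shuffle-consistent function. We have not computed $\lambda_G$ when it is below one in Theorem~\ref{th:evt}(b). Our extremal examples use forecasts with two or three atoms, and better constants may hold under shape constraints. Finally, the results concern the unconditional laws of the scores; they do not address the index that \citet{tfnf} compute conditionally on a large observation.

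\appendix

\section{Proof of Theorem~\ref{th:mom}(i) and of the inequality (\ref{eq:var})}\label{app:A}

The following consequences of (\ref{eq:crps}) are used in all the appendices. The function $s_F$ is convex and $1$-Lipschitz, its derivative is $2F-1$ almost everywhere, and its minimizers are the medians of $F$. Moreover,
\begin{equation}\label{eq:basic}
|y|-2\E_F|X|\le s_F(y)\le|y|+s_F(0),\qquad s_F(0)\le\E_F|X|.
\end{equation}
In particular $\E S$ and $\E S^*$ are at most $2\E|Y|$.

We start with an identity. It is in the spirit of the covariance representations that lead to weighted Poincar\'e inequalities on the line \citep[see, e.g.,][]{saumard}; here the weight is the CRPS itself. For a cdf $F$, a bounded integrable function $h$ and an interval $I$, define
\begin{align*}
R_I(F,h)={}&\iint_{x<y;\ x,y\in I}\{F(x)h(y)-\Fb(y)h(x)\}^2\,dx\,dy\\
&+\frac12\Big(\int_IFh\Big)^2+\frac12\Big(\int_I\Fb h\Big)^2 .
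\end{align*}

\begin{lemma}\label{lem:sos}
Let $I=(a,b)$ be bounded. For $y\in I$, put
\[
\tilde s(y)=\int_a^yF^2+\int_y^b\Fb^2,\qquad \tilde v(y)=\int_a^yFh-\int_y^b\Fb h .
\]
Then $\int_I\{\tilde s\,h+(2F-1)\tilde v\}\,h=R_I(F,h)$.
\end{lemma}

\begin{proof}
All double integrals are over $a<x<y<b$. By Fubini's theorem,
\begin{align*}
\int_I\tilde s\,h^2&=\iint F(x)^2h(y)^2+\Fb(y)^2h(x)^2,\\
\int_I(2F-1)\tilde v\,h&=\iint\big[F(x)\{2F(y)-1\}-\Fb(y)\{2F(x)-1\}\big]h(x)h(y).
\end{align*}
Since $2F-1=F-\Fb$, the square bracket equals
\[
-2F(x)\Fb(y)+F(x)F(y)+\Fb(x)\Fb(y).
\]
The first term completes the square in $R_I$, and the other two give its last two terms.
\end{proof}

\begin{lemma}\label{lem:huber}
Let $F$ have a finite mean, let $t>0$, and put $I=\{s_F<t\}$ and $v(y)=\int_{-\infty}^yFh-\int_y^\infty\Fb h$. Then
\[
J_t(F,h):=\int_\R\{\min(s_F,t)\,v\}'\,h\ \ge\ R_I(F,h)+\frac t2\int_{I^c}h^2 .
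\]
\end{lemma}

\begin{proof}
Note that $v'=h$. If $I$ is empty, then $J_t=t\int h^2$ and the claim holds. Otherwise $I=(a,b)$ is a bounded interval. On $I$ we have $s_F=\tilde s+k$ and $v=\tilde v+c$, with
\[
k=\int_{-\infty}^aF^2+\int_b^\infty\Fb^2,\qquad c=\int_{-\infty}^aFh-\int_b^\infty\Fb h .
\]
Lemma~\ref{lem:sos} gives
\[
J_t(F,h)=R_I(F,h)+A^2+B^2+c\int_Is_F'\,h,
\]
where $A=(t\int_{I^c}h^2)^{1/2}$ and $B=(k\int_Ih^2)^{1/2}$. By the Cauchy--Schwarz inequality, $c^2\le k\int_{I^c}h^2$. Since $s_F$ is convex, non-negative and $1$-Lipschitz,
\[
\int_I(s_F')^2\le\int_I|s_F'|=2(t-\min s_F)\le2t .
\]
Hence $|c\int_Is_F'h|\le\sqrt2\,AB\le A^2/2+B^2$, which proves the lemma.
\end{proof}

\noindent\textit{Huber functions.} Fix two cdfs $F$ and $H$ with finite means. Put $h=H-F$ and $F_\tau=F+\tau h$ for $0\le\tau\le1$. Let $v_\tau$ be the function $v$ of Lemma~\ref{lem:huber} associated with $F_\tau$ and $h$. By (\ref{eq:crps}), $\partial_\tau s_{F_\tau}=2v_\tau$, so that
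\[
\varphi_t(s_H)-\varphi_t(s_F)=2\int_0^1\min(s_{F_\tau},t)\,v_\tau\,d\tau .
\]
The integrand is bounded and Lipschitz in $y$, uniformly in $\tau$. Every Lipschitz function $\psi$ satisfies $\int\psi\,d(F-H)=\int\psi'h$. Therefore
\begin{equation}\label{eq:DJ}
D_{\varphi_t}(F,H)=2\int_0^1J_t(F_\tau,h)\,d\tau\ge0 .
\end{equation}

To treat equality, let $0<\tau<1$. Then $0<F_\tau<1$ wherever $h\ne0$. Suppose that $R_I(F_\tau,h)=0$ for some interval $I$, bounded or not. The vanishing of the double integral prevents $h$ from taking both signs on subsets of $I$ of positive measure. The vanishing of the other two terms gives $\int_Ih=0$. Thus $h=0$ almost everywhere on $I$. By Lemma~\ref{lem:huber}, the inequality in (\ref{eq:DJ}) is therefore strict when $F\neq H$.

For a calibrated forecast, (\ref{eq:pair}) now gives $\E\varphi_t(S)\le\E\varphi_t(S^*)$. Equality forces $F=F'$ almost surely, that is, $F=G$ almost surely.

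\medskip\noindent\textit{The square.} As $t\to\infty$, $\varphi_t(s)$ increases to $s^2/2$, so $\E S^2\le\E(S^*)^2$. If $\E S^2=\infty$, this proves (\ref{eq:var}). Otherwise, take $H=F'$ above. The intervals $\{s_{F_\tau}<t\}$ increase to $\R$, so (\ref{eq:pair}), (\ref{eq:DJ}), Lemma~\ref{lem:huber} and Fatou's lemma give
\[
\E(S^*)^2-\E S^2\ge2\,\E\int_0^1R_\R(F_\tau,h)\,d\tau .
\]
As before, this is positive unless $F=G$ almost surely. Drop the double integral in $R_\R$ and apply Jensen's inequality in $\tau$. The right-hand side is then at least
\[
\frac14\,\E\Big[\Big\{\int(H^2-F^2)\Big\}^2+\Big\{\int(\Fb^2-\Hb^2)\Big\}^2\Big].
\]
The maximum and the minimum of two independent draws from $F$ have means $\mu_F\pm e_F$. The two integrals therefore equal $(\mu_F-\mu_H)\pm(e_F-e_H)$, and (\ref{eq:var}) follows.

\medskip\noindent\textit{The general case.} A non-negative concave function on $(0,\infty)$ is non-decreasing and can be written as $g(s)=g_0+g_1s+\int_{(0,\infty)}\min(s,t)\,\rho(dt)$, with $g_0,g_1\ge0$ and the non-negative measure $\rho=-g''$. Hence
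\[
\varphi(s)=g_0s+g_1s^2/2+\int\varphi_t(s)\,\rho(dt).
\]
The inequality and its equality case follow from (\ref{eq:mean}), the two cases above and Tonelli's theorem. \qed

\section{Proof of Theorem~\ref{th:mom}(ii)}\label{app:B}

If $\varphi$ is shuffle-consistent, then $D_\varphi(F,H)\ge0$ for all finitely supported $F$ and $H$. From now on $\bar p=1-p$, and $\delta_x$ is the point mass at $x$. We take $F=\bar p\,\delta_0+p\,\delta_L$ with $0<p<1/2$. Then
\[
s_F(y)=p^2L+(1-2p)y\quad(0\le y\le L),\qquad s_F(L)=\bar p^{\,2}L .
\]

\noindent\textit{Upper bound.} Let $0<m\le L$, $p=m/(4L)$ and $H=\delta_m$. Then $s_F(m)\le m$ and $s_F(L)\ge L-m/2$. The inequality $D_\varphi(F,H)\ge0$ gives
\[
p\,\varphi(L-m/2)\le\varphi(m)+\bar p\,\varphi(m)+p\,\varphi(L-m).
\]
Thus $\varphi(L-m/2)-\varphi(L-m)\le8L\varphi(m)/m$. Summing over $L=(k+2)m/2$ for $k=0,\dots,n-1$, we obtain
\[
\varphi(nm/2)\le2n(n+3)\,\varphi(m),\qquad n\ge1 .
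\]
Hence $\varphi(s)=O(s^2)$, and $\varphi\equiv0$ if $\varphi(m)=0$ for some $m>0$.

\medskip\noindent\textit{Lower bound.} Suppose that $\liminf_{s\to\infty}\varphi(s)/s=0$. Fix $m,\ell>0$ and $0<\eta<1/2$. Take $H=(1-\eta)\delta_0+\eta\delta_m$, and $p=(\ell/L)^{1/2}$ with $L$ large. We have $s_H(0)=\eta^2m$, $s_H(m)=(1-\eta)^2m$ and $s_H(L)\le L$. Also $s_F(0)=\ell$, $s_F(m)\le\ell+m$ and $s_F(L)\ge L-2\sqrt{\ell L}$.

With $\psi=\varphi(s_F)-\varphi(s_H)$, the inequality $D_\varphi(F,H)\ge0$ reads $\eta\{\psi(m)-\psi(0)\}\ge p\{\psi(L)-\psi(0)\}$. It implies
\begin{align}
\varphi\{(1-\eta)^2m\}-\varphi(\eta^2m)\le{}&\varphi(\ell+m)-\varphi(\ell)\nonumber\\
&+\frac p\eta\big\{\varphi(L)-\varphi(L-2\sqrt{\ell L})+\varphi(\ell)\big\}.\label{eq:low}
\end{align}

Let $x\to\infty$ along a sequence such that $\varphi(x)/x\to0$, and put $d=2\sqrt{\ell x}$. For large $x$, the interval $[x/2,x]$ contains at least $x/(4d)$ non-overlapping intervals of length $d$. One of them, say $[L-d,L]$, satisfies $\varphi(L)-\varphi(L-d)\le4d\,\varphi(x)/x$. For this $L$ we have $2\sqrt{\ell L}\le d$ and $pd\le2\sqrt2\,\ell$, and $p\to0$. The last term of (\ref{eq:low}) therefore tends to zero, and
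\[
\varphi\{(1-\eta)^2m\}-\varphi(\eta^2m)\le\inf_{\ell>0}\{\varphi(\ell+m)-\varphi(\ell)\}.
\]
This infimum is zero, since $\varphi$ would otherwise grow at least linearly. Any two numbers $0<a<b$ can be written as $\eta^2m$ and $(1-\eta)^2m$. Hence $\varphi$ is constant on $(0,\infty)$. \qed

\section{Proof of Theorem~\ref{th:level}}\label{app:C}

For each cdf $F$, fix a median. If $z\ge\min s_F$, write $\{s_F\le z\}=[a_F(z),b_F(z)]$. If $z<\min s_F$, let $a_F(z)$ and $b_F(z)$ both equal the chosen median. In each case $s_F\{b_F(z)\}=\max(z,\min s_F)$. For any cdf $H$ with finite mean, Fubini's theorem gives
\begin{equation}\label{eq:rep}
\int(s_F-z)_+\,dH=(\min s_F-z)_++\int_{b_F(z)}^\infty(2F-1)\Hb+\int_{-\infty}^{a_F(z)}(1-2F)H .
\end{equation}

\noindent\textit{Proof of (\ref{eq:stop}).} By the symmetrization used for (\ref{eq:pair}), it is enough to prove, for fixed $F$ and $H$, that
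\[
\Delta=\int(s_F-t)_+dH+\int(s_H-t)_+dF-\int(s_F-2t)_+dF-\int(s_H-2t)_+dH
\]
is non-negative. Write $b_F=b_F(t)$, $B_F=b_F(2t)$ and
\[
\kappa_F=(\min s_F-t)_+-(\min s_F-2t)_+\ge0,
\]
and similarly for $H$. By (\ref{eq:rep}), $\Delta=\kappa_F+\kappa_H+\Delta_++\Delta_-$, where
\[
\Delta_+=\int_{b_F}^\infty(2F-1)\Hb+\int_{b_H}^\infty(2H-1)\Fb-\int_{B_F}^\infty(2F-1)\Fb-\int_{B_H}^\infty(2H-1)\Hb
\]
and $\Delta_-$ is the same quantity for the reflected distributions. It suffices to show that $\Delta_+\ge-(\kappa_F+\kappa_H)/2$. By symmetry we may assume that $b_F\le b_H$.

On $(b_H,\infty)$ both $F$ and $H$ are at least $1/2$. The total integrand of $\Delta_+$ there is thus at least
\[
(2F-1)(\Hb-\Fb)+(2H-1)(\Fb-\Hb)=2(F-H)^2\ge0 .
\]
On $(b_F,\infty)$ we have $\Fb\le1/2$, and the measure $\omega(dx)=\{2F(x)-1\}\,dx$ lies between zero and Lebesgue measure. Consequently
\[
\Delta_+\ge\int_{b_F}^{b_H}\big(\Hb(x)-\tfrac12\one\{x>B_F\}\big)\,\omega(dx).
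\]
This is non-negative if $b_H\le B_F$. It is also non-negative if $\min s_H>t$, because $b_H$ is then a median of $H$ and $\Hb\ge1/2$ to its left.

In the remaining case, $b_H>B_F$ and $s_H(b_H)=t$. By (\ref{eq:crps}), $\int_{b_F}^{b_H}H^2\,d\omega\le t$. Using $\Hb\ge(1-H^2)/2$, we find
\[
2\Delta_+\ge\omega\big((b_F,B_F)\big)-t=s_F(B_F)-s_F(b_F)-t=-\kappa_F .
\]
This proves (\ref{eq:stop}).

\medskip\noindent\textit{Proof of (\ref{eq:pp}).} The forecast $F$ is now random. Define the events
\[
N=\{\min s_F\le t\},\qquad E_+=N\cap\{Y>b_F(t)\},\qquad E_-=N\cap\{Y<a_F(t)\},
\]
and put $u_0=\Pb(N^c)$ and $u_\pm=\Pb(E_\pm)$. Then $u:=\Pb(S>t)=u_0+u_++u_-$.

On $N$, the interval $[a_F(t),b_F(t)]$ contains a median of $F$. Calibration therefore gives $\Pb(E_+\mid F)\le\one_N/2$. Let $E_+'$ be the event $E_+$ for the copy $(F',Y')$. Then
\begin{align*}
\Pb\{N,\ Y'>b_F(t)\}&\ge\Pb\{N,\ E_+',\ b_{F'}(t)\ge b_F(t)\}\\
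&\ge2\,\Pb\{E_+,\ E_+',\ b_{F'}(t)\ge b_F(t)\}\ \ge\ u_+^2,
\end{align*}
where the last step uses the symmetry between the two independent copies. The left side is treated in the same way. Hence
\[
\Pb(S^*>t)\ge u_0+u_+^2+u_-^2\ge u_0+\tfrac12(u-u_0)^2\ge\tfrac12u^2 .
\]

\noindent\textit{Optimality of (\ref{eq:stop}) and (\ref{eq:es2}).} Let $F=\bar p\,\delta_{-1}+p\,\delta_1$ with probability $\varepsilon$, and $F=\delta_0$ otherwise. Then $S=2\bar p^{\,2}$ with probability at least $\varepsilon p$. Moreover $S^*\le2$, and $S^*\le1$ outside an event of probability $\varepsilon^2$. Given $K<2$, fix $p>0$ with $2\bar p^{\,2}>K$. We have
\[
\E(S-K)_+\ge\varepsilon p(2\bar p^{\,2}-K),\qquad\E(S^*-1)_+\le\varepsilon^2,
\]
as well as $\ES_{\varepsilon p}(S)\ge2\bar p^{\,2}$ and $\ES_{\varepsilon p}(S^*)\le1+\varepsilon/p$. Letting $\varepsilon\to0$ proves both claims.

\medskip\noindent\textit{Optimality of (\ref{eq:pp}).} By scaling, take $t=1$. For $0<\varepsilon<1/2$, choose points $2-2\varepsilon=x_0<\dots<x_n=2-\varepsilon$, and let
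\[
F_j=\eta_j\delta_0+\tfrac12(1-\eta_j)(\delta_{-x_j}+\delta_{x_j}),\qquad0\le j\le n .
\]
For $|y|\le x_j$, one has $s_{F_j}(y)=x_j(1+\eta_j^2)/2-\eta_j(x_j-|y|)$. Take $\eta_0=0$, so that $s_{F_0}\le1$ on $[-x_n,x_n]$. For $j\ge1$, take $\eta_j$ slightly larger than $(2/x_j-1)^{1/2}$, so that
\[
s_{F_j}(x_{j-1})\le1<s_{F_j}(x_j),\qquad\eta_j^2\le\varepsilon/(1-\varepsilon).
\]
Issue $F_0$ with probability $1-u$, and each other $F_j$ with probability $u/n$. A score exceeds $1$ exactly when the forecast is $F_j$ and the observation is $\pm x_i$ with $i\ge j\ge1$. As $\varepsilon\to0$, it follows that $\Pb(S>1)\to u$ and $\Pb(S^*>1)\to u^2(n+1)/(2n)$. Since $n$ is arbitrary, the proof is complete. \qed

\section{Proof of Theorem~\ref{th:evt}}\label{app:D}

The climatological forecast has $\lambda(F)=1$, so $\lambda_G\le1$. We may discard forecasts with $S=0$ almost surely. For the others, integrating quantiles gives
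\begin{equation}\label{eq:lames}
\lambda(F)\ge\limsup_{u\downarrow0}\frac{\ES_u(S^*)}{\ES_u(S)},
\end{equation}
and (\ref{eq:es2}) yields $\lambda_G\ge1/2$.

\begin{lemma}\label{lem:es}
Let $Y_\pm=\max(\pm Y,0)$. For every calibrated forecast and $0<u<1$,
\[
\ES_u(S)\le\ES_u(Y_+)+\ES_u(Y_-),\qquad\ES_u(S^*)\ge\ES_u(|Y|)-2\E|Y| .
\]
\end{lemma}

\begin{proof}
The score $S$ is the integral over $x$ of $(F(x)-\one\{Y\le x\})^2$. This variable is at most $1$, and by calibration its mean is $\E\{F(x)\Fb(x)\}\le\min\{G(x),1-G(x)\}$. For $a,b\ge0$, bounding it by $1$ on $[-a,b]$ gives
\[
\E(S-a-b)_+\le\E(Y_--a)_++\E(Y_+-b)_+ .
\]
The first bound follows from (\ref{eq:es}). By (\ref{eq:basic}), $\E(S^*\mid Y')\ge|Y'|-2\E|Y|$. The second bound follows from Jensen's inequality and (\ref{eq:es}).
\end{proof}

\noindent\textit{One-sided tails.} Suppose that $Y_+$ is unbounded and that $Q_u(Y_-)=o\{Q_u(Y_+)\}$ as $u\downarrow0$. Then Lemma~\ref{lem:es} and (\ref{eq:lames}) give $\lambda_G=1$. Up to reflection, this covers variables bounded on exactly one side, and the cases $\theta\in\{0,1\}$ of (b). If $Y$ is bounded, then $\lambda(F)=\operatorname{ess\,sup}S^*/\operatorname{ess\,sup}S$, which is at least $1$ by (\ref{eq:pp}).

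\medskip\noindent\textit{A reversal forces a moment of order above two.} Suppose that $\lambda(F)<1$. There are $K>1$ and $u_0>0$ such that $Q_u(S)\ge KQ_u(S^*)$ for $u\le u_0$. With $x_0=Q_{u_0}(S^*)$, it follows that
\begin{equation}\label{eq:dom}
S\ \text{is stochastically larger than}\ KS^*\one\{S^*>x_0\}.
\end{equation}
By Theorem~\ref{th:mom}, (\ref{eq:dom}) and the inequality $\varphi_t(Ks)\ge K\varphi_t(s)$,
\[
\E\varphi_t(S^*)\ge\E\varphi_t(S)\ge K\{\E\varphi_t(S^*)-x_0^2/2\}.
\]
Thus $\E\varphi_t(S^*)$ is bounded in $t$, and $\E(S^*)^2<\infty$.

Let $S_t$ and $S_t^*$ be the actual and shuffled scores for the CRPS with weight $\one\{|x|>t\}$. Then $S_t\ge(S-2t)_+$ and $S_t^*\le S^*$. Applying (\ref{eq:basic}) to the transformed forecast of Section~\ref{sec:frame} gives $\E S_t^*\le2\E(|Y|-t)_+$. Choose $M>1$ such that $K_1=K-2/M>1$. For $Mt\ge x_0$, (\ref{eq:dom}) and Theorem~\ref{th:mom} for the weighted score give
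\begin{align*}
K_1^2\,\E\{(S^*)^2;S^*>Mt\}&\le\E(S-2t)_+^2\le\E S_t^2\le\E(S_t^*)^2\\
&\le\E\{(S^*)^2;S^*>Mt\}+2Mt\,\E(|Y|-t)_+ .
\end{align*}

By Markov's inequality, $\E_F|X|\le2\E|Y|$ with probability at least $1/2$. This event is independent of $Y'$, and on it $S^*\ge|Y'|-4\E|Y|$. Hence, for large $t$,
\[
\E\{(S^*)^2;S^*>Mt\}\ge\tfrac18\,\E(Y^2;|Y|>2Mt).
\]
Combine the last two displays with the bound $Y^2\le2Mt|Y|$ on $\{t<|Y|\le2Mt\}$. We obtain a constant $C$ such that, for all large $t$,
\[
\E(Y^2;|Y|>t)\le Ct\,\E(|Y|;|Y|>t).
\]
Such an inequality improves itself, as in the lemma of \citet{gehring}. Indeed, the convex function $f(t)=\E\{|Y|(|Y|-t)_+\}$ satisfies $f(t)\le-Ctf'(t)$ for almost all large $t$. Thus $f(t)=O(t^{-1/C})$ and
\[
\Pb(|Y|>2t)\le\frac{f(t)}{2t^2}=O(t^{-2-1/C}).
\]
So $\E|Y|^r<\infty$ for some $r>2$. This completes the proof of (a) and of the ``only if'' part of (b).

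\medskip\noindent\textit{Reversal for regularly varying tails.} Let $\alpha=1/\gamma>2$, $0<\theta<1$ and $T(x)=\Pb(|Y|>x)$. We use the standard inversion of regular variation \citep[Appendix B]{dhf}: $Q_u(|Y|)$ is regularly varying at zero with index $-\gamma$, and $\Pb(Z>x)\sim cT(x)$ with $c>0$ implies $Q_u(Z)\sim c^\gamma Q_u(|Y|)$.

For small $p>0$, put $m=4p$, $a=p(1-\theta)/(\theta m^\alpha)$ and
\[
d_1=p\,\bar p^{\,2\alpha}(1+m)^\alpha-p-\bar p\,m^\alpha,\qquad d_2=(\bar p^{\,2}m+p^2)^\alpha .
\]
As $p\to0$ we have $a\to\infty$ and $d_1-d_2=2\alpha p^2+O(p^3)+O(p^\alpha)$. Since $\alpha>2$, we can fix $p$ such that $a\ge1$ and $d_1>d_2$.

Let $l(v)=-G^{-1}(av)$ and $r(v)=G^{-1}(1-pv)$. Then $l(v)/r(v)\to m$ as $v\downarrow0$, by the choice of $a$. Choose $v_0>0$ such that $(a+p)v_0<1$ and $l(v_0),r(v_0)>0$. Let $V$ be uniform on $(0,1)$, and on $\{V<v_0\}$ set
\[
F=\bar p\,\delta_{-l(V)}+p\,\delta_{r(V)} .
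\]
The measure $\nu=\E(F;V<v_0)$ is the image under $G^{-1}$ of the measure with density $\bar p/a$ on $(0,av_0)$ and density $1$ on $(1-pv_0,1)$. These intervals are disjoint and $\bar p/a\le1$, so $\nu\le G$ as measures. On $\{V\ge v_0\}$, set $F=G_0:=(G-\nu)/(1-v_0)$. The resulting calibrated forecast has climatology exactly $G$.

Put $N(x)=\Pb\{V<v_0,\ r(V)>x\}\sim\theta T(x)/p$. By regular variation, $\nu\{y:|y|>x\}\sim(p+\bar p\,m^\alpha)N(x)$. Since $s_{G_0}(y)=|y|+O(1)$,
\[
\Pb(S>x,\ V\ge v_0)=T(x)-(p+\bar p\,m^\alpha)N(x)+o\{T(x)\}.
\]
On $\{V<v_0\}$, the upper atom occurs with conditional probability $p$ and gives the score $\bar p^{\,2}\{l(V)+r(V)\}$. Adding the two contributions,
\[
\Pb(S>x)\ge T(x)+d_1N(x)+o\{T(x)\}.
\]

On the other hand, $S^*\le Z+|Y'|$, where $Z=s_F(0)$ is independent of $Y'$. The variable $Z$ equals $\bar p^{\,2}l(V)+p^2r(V)$ on $\{V<v_0\}$ and is constant elsewhere. Hence $\Pb(Z>x)\sim d_2N(x)$. For $0<\varepsilon<1/2$,
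\[
\Pb(Z+|Y'|>x)\le\Pb\{Z>(1-\varepsilon)x\}+T\{(1-\varepsilon)x\}+\Pb(Z>\varepsilon x)\,T(\varepsilon x).
\]
Letting $x\to\infty$ and then $\varepsilon\to0$ gives
\[
\Pb(S^*>x)\le T(x)+d_2N(x)+o\{T(x)\}.
\]
By inversion, $\lambda(F)\le\{(p+\theta d_2)/(p+\theta d_1)\}^\gamma<1$. This proves (b).

\medskip\noindent\textit{Upper bound in (c).} By scaling, take $c=1$, and put $\Lambda(u)=\{\log(1/u)\}^{1/\beta}$. For each fixed $k>0$, both $G^{-1}(1-ku)$ and $-G^{-1}(ku)$ are equivalent to $\Lambda(u)$ as $u\downarrow0$. For $0<p<1/2$ and $V$ uniform on $(0,1)$, let
\[
F=\bar p\,\delta_{G^{-1}(\bar pV)}+p\,\delta_{G^{-1}(1-pV)} .
\]
This forecast has climatology $G$. For small $u$, the event that $V\le2u/p$ and $Y$ is the upper atom has probability $2u$. On it, $S\ge\bar p^{\,2}\{G^{-1}(1-2u)-G^{-1}(2u\bar p/p)\}$. Therefore
\[
Q_u(S)\ge\{2\bar p^{\,2}+o(1)\}\,\Lambda(u).
\]

Again $S^*\le Z+|Y'|$ with $Z=s_F(0)$. By (\ref{eq:basic}), $Z$ is at most the largest absolute value of an atom of $F$. Each atom has mass at least $p$, so $\Pb(Z\ge x)\le\Pb(|Y|\ge x)/p$. For a fixed integer $n\ge2$,
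\begin{align*}
\Pb(S^*>x)&\le\sum_{j=0}^{n-1}\Pb(Z\ge jx/n)\,\Pb\{|Y|\ge(n-1-j)x/n\}\\
&\le\exp\big[-\{(1-1/n)^\beta\min(1,2^{1-\beta})+o(1)\}\,x^\beta\big],
\end{align*}
because $z_1^\beta+z_2^\beta\ge\min(1,2^{1-\beta})(z_1+z_2)^\beta$ for $z_1,z_2\ge0$. Since $n$ is arbitrary,
\[
Q_u(S^*)\le\{\max(1,2^{1-1/\beta})+o(1)\}\,\Lambda(u).
\]
Thus $\lambda(F)\le2^{-1/\max(\beta,1)}/\bar p^{\,2}$, and we let $p\to0$.

\medskip\noindent\textit{Lower bound in (c).} For $\beta\le1$, this is the general bound $\lambda_G\ge1/2$. Let $\beta>1$, and suppose that $\lambda(F)<\xi<2^{-1/\beta}$ for some calibrated forecast. By (\ref{eq:pp}), $Q_{u^2/2}(S^*)\ge Q_u(S)$. Hence there is $u_0>0$ such that $Q_{u_0}(S)>0$ and
\[
Q_{u^2/2}(S)\ge Q_u(S)/\xi,\qquad u\le u_0 .
\]
Iterating along $u_n=2(u_0/2)^{2^n}$ gives $Q_{u_n}(S)\ge\xi^{-n}Q_{u_0}(S)$. But Lemma~\ref{lem:es} gives
\[
Q_{u_n}(S)\le2\,\ES_{u_n}(|Y|)=O\{\Lambda(u_n)\}=O(2^{n/\beta}),
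\]
which is a contradiction. \qed

\end{document}
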